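\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lk}{\mathtt{k}}
\newcommand{\lm}{\mathtt{m}}
\newcommand{\li}{\mathtt{i}}
\newcommand{\ld}{\mathtt{d}}

\begin{document}

\title{Deletion Correcting Capability for Quantum Codes Correcting the Insertion of a Known State}
\author{Claude}
\date{Autonomous unpublished manuscript}
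\maketitle

\begin{abstract}
It is known that a quantum code corrects $t$ deletion errors if and only if it corrects the insertion of every $t$-qudit state.
In this paper, we determine what remains of this equivalence when the inserted state is fixed and known, and only its positions are unknown.
We say that a state of $l$-dimensional qudits forces $t$ deletions if every sufficiently long code that exactly corrects its insertion also corrects $t$ deletion errors.
First, we show that a $t$-qudit state forces $t$ deletions only if it has full rank, and that a computational basis state of any length forces none.
Then, we show that longer pure states do force $t$ deletions.
The shortest pure product state with this property has exactly $(2l-1)t$ qudits.
With entanglement, the shortest pure state has $(1+o(1))\,t\log_2 l$ qudits as $l\to\infty$, uniformly in $t$.
In addition, for rank at most $r\le l^t$, the minimum length is $\log_2(l^t/r)$ up to a factor $1\pm\varepsilon$ and an additive term $O_\varepsilon(t)$.
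\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} classical coding theory, correcting $t$ insertions and correcting $t$ deletions are the same requirement \cite{lev66}.
This depends on the inserted symbols being unknown.
Errors that involve only a known symbol form a different problem \cite{lev65}.
For example, the code $\{00\cdots00,\,00\cdots01\}$ corrects the insertion of any known word at unknown positions, because the decoder can count the ones.
It does not correct a single deletion.

In quantum coding theory, the equivalence was established in several steps.
Shibayama and Ouyang \cite{so21} proved it for insertions of product states by means of the Knill--Laflamme (KL) condition.
Shibayama \cite{shi25} treated a single error and constructed a decoder.
Bulled and Ouyang \cite{bo26} treated permutation-invariant codes.
Finally, Nakamura, Sato, and Nozaki \cite{nsn26} showed that every insertion channel at given positions adds one fixed state $\pi$, whose qudits may be entangled with each other.
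They showed that correcting all such states is equivalent to correcting all product states, and hence to correcting deletions.

These results derive deletion correction from the correction of a whole class of inserted states.
This paper asks how far that hypothesis can be weakened.
We fix one state $\pi$ of $T$ qudits of dimension $l$, and we require exact correction only for the insertion of $\pi$ at unknown positions.
We say that $\pi$ \emph{forces $t$ deletions} if every sufficiently long code meeting this requirement corrects $t$ deletion errors.
We prove the following.
\begin{enumerate}
\item For $T\le t$, a state forces $t$ deletions iff $T=t$ and it has full rank (Theorem~\ref{theo:full}).
Thus, at the length considered in \cite{nsn26}, the inserted states cannot be restricted to any proper subspace.
\item A computational basis state forces no deletion, however long it is (Theorem~\ref{theo:basis}).
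This agrees with the classical example.
\item There is a pure product state of $T$ qudits that forces $t$ deletions iff $T\ge(2l-1)t$ (Theorem~\ref{theo:product}).
For example, every qubit code that corrects the insertion of $\ket0\ket+\ket0$ corrects a single deletion.
\item Among states of rank at most $r\le l^t$, the minimum length is $\log_2(l^t/r)$ up to a factor $1\pm\varepsilon$ and an additive term $O_\varepsilon(t)$ (Theorem~\ref{theo:main}).
For pure states, it is $(1+o(1))\,t\log_2 l$ as $l\to\infty$.
\end{enumerate}
The last two results have no classical counterpart: uncertainty about the positions alone can oblige a quantum code to correct deletions.
They also show a limit of the equivalence between product and entangled insertions in \cite{nsn26}.
For one known pure state and large $l$, a deletion costs $2l-1$ inserted qudits without entanglement, but only about $\log_2 l$ with it.

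Section~\ref{sec:pre} fixes the notation and states the problem in terms of operator spaces.
Section~\ref{sec:codes} gives tools for constructing codes that correct a known insertion but not deletions.
Section~\ref{sec:product} proves the first three results, and Section~\ref{sec:entangled} proves the fourth.
Section~\ref{sec:concl} gives the conclusion.

\section{Preliminary}\label{sec:pre}
This section defines the errors and computes the operators that appear in their KL conditions.

\subsection{Notations}
Throughout, $l\ge2$ and $t,T\ge1$ are integers, and logarithms have base $2$.
Define $[n]:=\{1,\dots,n\}$, $\Z_l:=\{0,\dots,l-1\}$, and $\HH_n:=(\C^l)^{\otimes n}$.
Let $\LL(\HH_n)$ be the space of linear operators on $\HH_n$, and let $\supp\pi$ be the range of a state $\pi$.
A ket need not be normalized.
For a word $\bm x\in\Z_l^n$ and $P\subset[n]$, let $\bm x_P$ and $\bm x_{\neg P}$ be the subsequences of $\bm x$ indexed by $P$ and by $[n]\setminus P$.

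For $P\subset[n]$ with $|P|=a$ and $\ket\psi\in\HH_a$, the operator $\I_{P,\psi}:\HH_{n-a}\to\HH_n$ places $\ket\psi$ at the positions $P$.
That is, it is linear in $\ket\psi$, and $\I_{P,\bm x_P}\ket{\bm x_{\neg P}}=\ket{\bm x}$.
For $a$-subsets $P,P'\subset[n]$, define a linear map $\E_{P,P'}:\LL(\HH_a)\to\LL(\HH_n)$ by $\E_{P,P'}(\ket\psi\bra{\psi'}):=\I_{P,\psi}\I_{P',\psi'}^\dagger$.
Its entries are
\begin{align}
\bra{\bm x}\E_{P,P'}(\F)\ket{\bm x'}
=\ip{\bm x_{\neg P}}{\bm x'_{\neg P'}}\,\bra{\bm x_P}\F\ket{\bm x'_{P'}}.
\label{eq:entry}
\end{align}
For $a$-subsets $A,A'\subset[T]$, define the \emph{contraction} $\Gamma_{A,A'}:\LL(\HH_T)\to\LL(\HH_a)$ as the linear map with
\begin{align*}
\Gamma_{A,A'}(\ket{\bm z}\bra{\bm z'})
:=\ip{\bm z'_{\neg A'}}{\bm z_{\neg A}}\,\ket{\bm z_A}\bra{\bm z'_{A'}}.
\end{align*}

\subsection{Deletion Errors and Insertion of a Known State}
A \emph{code} of length $n$ is a subspace of $\HH_n$.
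It \emph{corrects} a family of channels if one recovery channel restores every code state after each channel of the family.
The $t$ deletion errors are the partial traces over the $t$-subsets of $[n]$.
For a state $\pi=\sum_j p_j\ket{\psi_j}\bra{\psi_j}$ on $\HH_T$, the \emph{insertion of $\pi$} is the family
\begin{align*}
\rho\mapsto\sum_j p_j\,\I_{Q,\psi_j}\,\rho\,\I_{Q,\psi_j}^\dagger
\qquad(Q\subset[n+T],\ |Q|=T).
\end{align*}

\begin{defi}
A state $\pi$ \emph{forces $t$ deletions} if, for all sufficiently large $n$, every code of length $n$ that corrects the insertion of $\pi$ also corrects $t$ deletion errors.
\end{defi}

A code with projector $\Pi$ \emph{detects} a set of operators if $\Pi\E\Pi\in\C\Pi$ for each $\E$ in the set.
Define two subspaces of $\LL(\HH_n)$:
\begin{align*}
\Sp^n_t&:=\operatorname{span}\{\E_{P,P'}(\F)\mid |P|=|P'|=t,\ \F\in\LL(\HH_t)\},\\
\Sp^n_\pi&:=\operatorname{span}\{\I_{Q',\psi'}^\dagger\I_{Q,\psi}\mid |Q|=|Q'|=T,\ \ket\psi,\ket{\psi'}\in\supp\pi\}.
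\end{align*}
Both contain the identity and are closed under the adjoint.
The KL condition \cite{kl97} also holds for non-square Kraus operators \cite{shi25}.
Hence, a code corrects $t$ deletion errors iff it detects $\Sp^n_t$, and it corrects the insertion of $\pi$ iff it detects $\Sp^n_\pi$.
We will also use the following existence theorem.

\begin{theo}[{\cite[Theorem 4]{klv00}}]\label{theo:klv}
Let $\Sp$ be a $D$-dimensional space of operators on an $M$-dimensional Hilbert space.
Assume that $\Sp$ contains the identity and is closed under the adjoint.
Then, some subspace of dimension at least $\lfloor M/(D(D+1))\rfloor$ detects $\Sp$.
\end{theo}

\subsection{Products of Kraus Operators}
The first lemma enlarges the sets $P,P'$ without changing the operator.

\begin{lem}\label{lem:enlarge}
Let $P_0,P_0'$ be $t$-subsets of $[n]$, and let $0\le c\le n-t$.
Form $P$ and $P'$ by adding to $P_0$ and $P_0'$ the $c$ smallest elements of their respective complements.
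Then, $[c]\subset P\cap P'$, and there are $t$-subsets $V,V'\subset[c+t]$ such that $\E_{P_0,P_0'}(\F)=\E_{P,P'}(\E_{V,V'}(\F))$ for all $\F$.
In particular, $\Sp^n_t\subset\Sp^n_{t+c}$.
\end{lem}
\begin{IEEEproof}
Each element of $[c]$ lies in $P_0$ or is among the $c$ smallest elements of its complement, and likewise for $P_0'$.
Let $V$ be the set of ranks of the elements of $P_0$ within $P$, and define $V'$ similarly.
The word $\bm x_{\neg P_0}$ is the concatenation of $\bm x_{P\setminus P_0}$ and $\bm x_{\neg P}$.
Hence, Eq.~\eqref{eq:entry} gives the same entries on both sides.
\end{IEEEproof}

We encode a pair $(Q,Q')$ of $T$-subsets of $[n+T]$ as a word of length $n+T$, called an \emph{alignment}.
It has the letter $\lm$ on $Q\cap Q'$, $\li$ on $Q\setminus Q'$, $\ld$ on $Q'\setminus Q$, and $\lk$ elsewhere.
The alignments are exactly the words in which $\li,\ld,\lm,\lk$ occur $a,a,T-a,n-a$ times for some $a$.
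An alignment determines four $a$-sets:
\begin{itemize}
\item $P\subset[n]$, the positions of $\li$ in the subsequence formed by $\lk$ and $\li$;
\item $P'\subset[n]$, the positions of $\ld$ in the subsequence formed by $\lk$ and $\ld$;
\item $A\subset[T]$, the positions of $\li$ in the subsequence formed by $\lm$ and $\li$;
\item $A'\subset[T]$, the positions of $\ld$ in the subsequence formed by $\lm$ and $\ld$.
\end{itemize}
The next lemma is a closed form of the commutation rules of \cite{so21}.

\begin{lem}\label{lem:product}
For every alignment and all $\ket\psi,\ket{\psi'}\in\HH_T$,
\begin{align*}
\I_{Q',\psi'}^\dagger\I_{Q,\psi}=\E_{P,P'}\big(\Gamma_{A,A'}(\ket\psi\bra{\psi'})\big).
\end{align*}
In particular, $\Sp^n_\pi\subset\Sp^n_T$ for $n\ge T$.
\end{lem}
\begin{IEEEproof}
By linearity, assume $\ket\psi=\ket{\bm z}$ and $\ket{\psi'}=\ket{\bm z'}$.
On both sides, the $(\bm x,\bm x')$ entry is $1$ if
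\begin{align*}
\bm x_{\neg P}=\bm x'_{\neg P'},\quad \bm z_{\neg A}=\bm z'_{\neg A'},\quad \bm x_P=\bm z_A,\quad \bm x'_{P'}=\bm z'_{A'},
\end{align*}
and it is $0$ otherwise.
On the left-hand side, these conditions come from the letters $\lk,\lm,\li,\ld$, respectively.
The inclusion follows from Lemma~\ref{lem:enlarge}.
\end{IEEEproof}

\section{Codes Correcting a Known Insertion but Not Deletions}\label{sec:codes}
This section gives three lemmas used in the lower bounds.
The first is the convexity argument of Knill, Laflamme, and Viola \cite{klv00}, with one operator left undetected.

\begin{lem}\label{lem:radon}
Let $\E_0\in\Sp^n_t$.
Let $\ket{\phi_j}\in\HH_n$ be unit vectors such that $\bra{\phi_j}\E\ket{\phi_k}=0$ for $j\ne k$ and $\E\in\Sp^n_\pi\cup\{\E_0\}$.
Assume that, for some real numbers $\lambda_j$, the sum $\sum_j\lambda_j\bra{\phi_j}\E\ket{\phi_j}$ vanishes for all $\E\in\Sp^n_\pi$ but not for $\E=\E_0$.
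Then, some two-dimensional code of length $n$ corrects the insertion of $\pi$ but not $t$ deletion errors.
\end{lem}
\begin{IEEEproof}
Taking the identity for $\E$ shows that the $\ket{\phi_j}$ are orthonormal and $\sum_j\lambda_j=0$.
Rescale so that $\sum_j|\lambda_j|=2$, and define
\begin{align*}
\ket{0_L}:=\sum_{\lambda_j>0}\sqrt{\lambda_j}\,\ket{\phi_j},\qquad
\ket{1_L}:=\sum_{\lambda_j<0}\sqrt{-\lambda_j}\,\ket{\phi_j}.
\end{align*}
For $\E\in\Sp^n_\pi\cup\{\E_0\}$, the off-diagonal entries in this basis vanish, and the diagonal entries differ by $\sum_j\lambda_j\bra{\phi_j}\E\ket{\phi_j}$.
Thus, the code detects $\Sp^n_\pi$ but not $\E_0$.
\end{IEEEproof}

The second lemma reduces the construction of codes to that of one operator.

\begin{lem}\label{lem:witness}
Assume that $\Delta\in\LL(\HH_{n_0})$, where $n_0\ge t$, satisfies the following.
\begin{enumerate}
\item[(a)] $\tr\big(\E(\Delta\otimes\ket{\bm s}\bra{\bm s'})\big)=0$ for all $N$, all $\E\in\Sp^{n_0+N}_\pi$, and all $\bm s,\bm s'\in\{0,1\}^N$ of equal Hamming weight.
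\item[(b)] $\tr(\E_0\Delta)\ne0$ for some $\E_0\in\Sp^{n_0}_t$.
\end{enumerate}
Then, $\pi$ does not force $t$ deletions.
\end{lem}
\begin{IEEEproof}
Condition (a) also holds for $\Delta^\dagger$.
Replacing $\Delta$ by $\Delta+\Delta^\dagger$ or $\sqrt{-1}(\Delta-\Delta^\dagger)$, we may assume that it is Hermitian.
Let $\Delta=\sum_{j=1}^J\lambda_j\ket{\xi_j}\bra{\xi_j}$ be its spectral decomposition.

The dimension of $\Sp^N_{2T}$ is at most $N^{4T}l^{4T}$.
The binary words of weight $\lfloor N/2\rfloor$ span a space whose dimension is exponential in $N$.
Apply Theorem~\ref{theo:klv} to the compression of $\Sp^N_{2T}$ to this space.
For every large $N$, the space then contains orthonormal vectors $\ket{g_1},\dots,\ket{g_J}$ whose span detects $\Sp^N_{2T}$.

We claim that $(\bra\xi\otimes\I)\E(\ket{\xi'}\otimes\I)\in\Sp^N_{2T}$ for $\E\in\Sp^{n_0+N}_T$ and $\ket\xi,\ket{\xi'}\in\HH_{n_0}$, where $\I$ is the identity on $\HH_N$.
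By linearity, let $\ket\xi,\ket{\xi'}$ be basis words and $\E=\E_{P,P'}(\ket{\bm y}\bra{\bm y'})$.
Equation~\eqref{eq:entry} pairs, in order, the positions outside $P$ with those outside $P'$.
At most $T$ pairs join one of the first $n_0$ positions to one of the last $N$.
Hence, on each side, all but at most $2T$ of the last $N$ positions are paired within the last $N$ positions, and the others must carry prescribed letters.
With Lemma~\ref{lem:enlarge}, this proves the claim.

Define $\ket{\phi_j}:=\ket{\xi_j}\ket{g_j}$, and let $\E\in\Sp^{n_0+N}_\pi$.
By the claim, $\bra{\phi_j}\E\ket{\phi_k}=0$ for $j\ne k$, and
\begin{align*}
\sum_j\lambda_j\bra{\phi_j}\E\ket{\phi_j}=\tr\big(\E(\Delta\otimes\ket{g_1}\bra{g_1})\big)=0.
\end{align*}
For $\E_0\otimes\I\in\Sp^{n_0+N}_t$, the off-diagonal entries also vanish, and the sum is $\tr(\E_0\Delta)\ne0$.
Therefore, Lemma~\ref{lem:radon} applies for every large $N$.
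\end{IEEEproof}

The third lemma controls alignments by long runs and a marker, a classical device for synchronization \cite{sel62}.
Put $R:=T+t$.
For unit vectors $\ket{\alpha_j}\perp\ket{\gamma_j}$ in $\C^l$ $(j\in[t])$, define
\begin{align}
\ket G:=\bigotimes_{j=1}^t\big(\ket{\gamma_j}^{\otimes R}\ket{\alpha_j}\ket{\gamma_j}^{\otimes R}\big),\quad
\ket{G^\circ}:=\bigotimes_{j=1}^t\ket{\gamma_j}^{\otimes2R},\quad
\ket\mu:=\big(\ket0^{\otimes R}\ket1\ket0^{\otimes R}\big)^{\otimes(T+1)}.
\label{eq:G}
\end{align}

\begin{lem}\label{lem:align}
Let $\ket X,\ket Y\in\HH_n$ be product vectors beginning with $\ket G\ket\mu$ and $\ket{G^\circ}\ket\mu$, respectively.
Let $\ket\psi,\ket{\psi'}\in\HH_T$ be product vectors.
If $\I_{Q,\psi}\ket X$ and $\I_{Q',\psi'}\ket Y$ are not orthogonal, the following hold.
\begin{enumerate}
\item[(i)] Every factor $\ket{\alpha_j}$ of $\ket G$ is moved to a position in $Q'$.
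\item[(ii)] Some factor of $\ket\mu$ is moved to the same position $p$ in both vectors, and $|Q'\cap[p]|=|Q\cap[p]|+t$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
The two factors that meet at any position are not orthogonal.
An insertion moves each factor to the right by at most $T$.
Hence, a factor of $\ket X$ can meet a factor of $\ket Y$ only if their original positions differ by at most $T$.

The factor $\ket{\alpha_j}$ has position $2R(j-1)+R+j$ in $\ket X$.
All factors of $\ket Y$ within distance $T$ of this position equal $\ket{\gamma_j}$.
This gives (i).

At least one of the $T+1$ factors $\ket1$ of $\ket\mu$ in $\ket X$ is moved to a position $p\notin Q'$.
Let $p_0+t$ be its original position, so that the same factor has position $p_0$ in $\ket Y$.
It meets a factor of $\ket Y$ within distance $R$ of $p_0$.
All these factors equal $\ket0$, except the one at $p_0$.
Thus, $p=p_0+t+|Q\cap[p]|=p_0+|Q'\cap[p]|$, which gives (ii).
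\end{IEEEproof}

\section{Insertion of Short States and Product States}\label{sec:product}
This section determines the states of length at most $t$ that force $t$ deletions, and then the minimum length of a pure product state that does so.

\subsection{States of Length at Most $t$}
The ``if'' part of the following theorem is the known equivalence \cite{so21,nsn26}, because $\Sp^n_\pi$ depends only on $\supp\pi$.

\begin{theo}\label{theo:full}
Let $T\le t$.
A state $\pi$ on $\HH_T$ forces $t$ deletions iff $T=t$ and $\pi$ has rank $l^t$.
\end{theo}
\begin{IEEEproof}
If $T=t$ and $\pi$ has full rank, the alignments without $\lm$ give $\Sp^n_t\subset\Sp^n_\pi$ by Lemma~\ref{lem:product}.

Otherwise, take a unit vector $\ket\xi\in\HH_t$, orthogonal to $\supp\pi$ if $T=t$.
For $\bm y\in\Z_l^t$, define $\ket{G_{\bm y}}$ and $\ket{G^\circ_{\bm y}}$ by Eq.~\eqref{eq:G} with $\ket{\alpha_j}=\ket{y_j}$ and $\ket{\gamma_j}=\ket{y_j+1\bmod l}$.
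Put
\begin{align*}
\ket{X_{\bm y}}:=\ket{G_{\bm y}}\ket\mu,\qquad
\ket{Y_{\bm y}}:=\ket{G^\circ_{\bm y}}\ket\mu\ket0^{\otimes t},\qquad
\Delta:=\sum_{\bm y}\ip{\bm y}{\xi}\,\ket{X_{\bm y}}\bra{Y_{\bm y}}.
\end{align*}
Let $P$ be the set of the last $t$ positions, and let $P'$ be the set of positions of the $\ket{\alpha_j}$.
Then, $\E_0:=\E_{P,P'}(\ket0^{\otimes t}\bra\xi)$ satisfies $\tr(\E_0\Delta)=1$.

It remains to check condition (a) of Lemma~\ref{lem:witness} for $\E=\I_{Q',\psi'}^\dagger\I_{Q,\psi}$.
The trace in that condition is $\sum_{\bm y}\ip{\bm y}{\xi}\,e_{\bm y}$, where $e_{\bm y}:=(\bra{Y_{\bm y}}\bra{\bm s'})\E(\ket{X_{\bm y}}\ket{\bm s})$.
Suppose that some $e_{\bm y}$ is nonzero.
After expanding $\ket\psi$ and $\ket{\psi'}$ in basis words, Lemma~\ref{lem:align} applies to $(Q,Q')$.
Part (ii) gives $T=t$ and $Q\cap[p]=\emptyset$, so $\ket{G_{\bm y}}$ is not moved.
Part (i) then gives $Q'=P'$.

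Hence, for every $\bm y$, the first $(2R+1)t$ positions contribute the factor $\ip{\psi'}{\bm y}$ to $e_{\bm y}$.
The other positions contribute a factor $c$ independent of $\bm y$.
The trace is therefore $c\ip{\psi'}{\xi}=0$.
\end{IEEEproof}

\subsection{Pure Product States}
Additional length does not help if the inserted state is a classical word.

\begin{theo}\label{theo:basis}
For any $T$ and $\bm z\in\Z_l^T$, the state $\ket{\bm z}$ does not force a single deletion.
\end{theo}
\begin{IEEEproof}
Each $\I_{Q',\bm z}^\dagger\I_{Q,\bm z}$ maps a basis word to zero or to a word with the same number of ones.
Thus, Lemma~\ref{lem:witness} applies with $n_0=1$, $\Delta=\ket0\bra1$, and $\E_0=\ket1\bra0$.
\end{IEEEproof}

The situation changes when the factors are not orthogonal.

\begin{theo}\label{theo:product}
There is a pure product state of $T$ qudits that forces $t$ deletions iff $T\ge(2l-1)t$.
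For such $T$, the state $\pi$ can be chosen so that $\Sp^n_t\subset\Sp^n_\pi$ for all $n\ge t$.
\end{theo}
\begin{IEEEproof}
First, let $T\ge(2l-1)t$.
Put $\ket{v_1}:=\ket0$ and $\ket{v_k}:=(\ket0+\ket{k-1})/\sqrt2$ for $2\le k\le l$, and extend the sequence with period $l$.
The vectors $\ket{v_1},\dots,\ket{v_l}$ form a basis, and no two of them are orthogonal.
Let $\pi$ be the pure state $\ket{v_1}\ket{v_2}\cdots\ket{v_T}$.

The space $\Sp^n_t$ is spanned by the operators $\E_{P,P'}(\F)$ with $\F=\bigotimes_{j=1}^t\ket{v_{y_j}}\bra{v_{y'_j}}$ and $y_j,y'_j\in[l]$.
Fix one of them, and take a word over $\{\lk,\li,\ld\}$ that determines $P$ and $P'$.
We add letters $\lm$ to this word from left to right.
Just before the $j$th $\li$, add at most $l-1$ of them so that its rank among the letters $\lm,\li$ is congruent to $y_j$ modulo $l$.
Do the same before the $j$th $\ld$, using $y'_j$ and the rank among the letters $\lm,\ld$.
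This adds at most $2t(l-1)\le T-t$ letters.
Append further letters $\lm$ until there are $T-t$ of them.

For this alignment, $\Gamma_{A,A'}(\pi)$ is $\F$ times a product of inner products $\ip{v_k}{v_{k'}}$, which is nonzero.
Hence, $\E_{P,P'}(\F)\in\Sp^n_\pi$ by Lemma~\ref{lem:product}.

Conversely, let $\ket\psi=\ket{\psi_1}\cdots\ket{\psi_T}$ with $T<(2l-1)t$.
For $j\in[t]$, choose unit vectors such that
\begin{align*}
\ket{\alpha_j}\perp\ket{\psi_k},\quad\ket{\beta_j}\perp\ket{\psi_{T+1-k}}
\qquad\text{for all }k\in[T]\text{ with }(j-1)l<k<jl.
\end{align*}
This is possible because each vector has at most $l-1$ constraints.
Choose unit vectors $\ket{\gamma_j}\perp\ket{\alpha_j}$ and $\ket{\delta_j}\perp\ket{\beta_j}$.
Define $\ket G,\ket{G^\circ}$ by Eq.~\eqref{eq:G}.
Define $\ket H,\ket{H^\circ}$ in the same way from $\ket{\beta_j},\ket{\delta_j}$, with the factors in reverse order.
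Put
\begin{align*}
\ket X:=\ket G\ket\mu\ket{H^\circ},\qquad
\ket Y:=\ket{G^\circ}\ket\mu\ket H,\qquad
\Delta:=\ket X\bra Y.
\end{align*}
The operator that removes the $\ket{\alpha_j}$ and inserts the $\ket{\beta_j}$ is of the form $\E_{P,P'}(\F)$ with $|P|=t$, and it maps $\ket X$ to $\ket Y$.
This gives condition (b) of Lemma~\ref{lem:witness}.

Suppose that condition (a) fails.
Then, some $\I_{Q,\psi}(\ket X\ket{\bm s})$ and $\I_{Q',\psi}(\ket Y\ket{\bm s'})$ are not orthogonal.
Take $p$ from Lemma~\ref{lem:align}.
By part (i), each $\ket{\alpha_j}$ meets a factor $\ket{\psi_{k_j}}$ inserted at $Q'$, where $k_1<\dots<k_t$.
The choice of $\ket{\alpha_j}$ gives $k_j\ge jl$ by induction on $j$.
Hence, $|Q'\cap[p]|\ge tl$.

Likewise, all factors of $\ket X\ket{\bm s}$ within distance $T$ of the position of $\ket{\beta_j}$ equal $\ket{\delta_j}$.
So each $\ket{\beta_j}$ meets a factor inserted at $Q$, and counting from the right gives $T-|Q\cap[p]|\ge tl$.
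Adding the two inequalities and using part (ii), we get $T+t\ge2tl$.
This contradicts $T<(2l-1)t$.
\end{IEEEproof}

\begin{exam}
For $l=2$ and $t=1$, the state is $\ket0\ket+\ket0$, where $\ket+=(\ket0+\ket1)/\sqrt2$.
Omitting the letters $\lk$, the alignments $\mathtt{idmm}$, $\mathtt{imdm}$, $\mathtt{midm}$, and $\mathtt{mimd}$ give the contractions
\begin{align*}
\ket0\bra0,\qquad\tfrac1{\sqrt2}\ket0\bra+,\qquad\ket+\bra+,\qquad\tfrac1{\sqrt2}\ket+\bra0.
\end{align*}
They span $\LL(\C^2)$.
Exchanging $\li$ and $\ld$ covers the other order of the two positions.
\end{exam}

\section{Insertion of Entangled States}\label{sec:entangled}
Let $T_{\min}(l,t,r)$ be the minimum $T$ such that some state on $\HH_T$ of rank at most $r$ forces $t$ deletions.
This section proves the following theorem.

\begin{theo}\label{theo:main}
For every $\varepsilon>0$, there is a constant $c_\varepsilon$ such that, for all $l\ge2$, $t\ge1$, and $1\le r\le l^t$,
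\begin{align*}
(1-\varepsilon)\log\frac{l^t}{r}-c_\varepsilon t
\;\le\;T_{\min}(l,t,r)\;\le\;
(1+\varepsilon)\log\frac{l^t}{r}+c_\varepsilon t.
\end{align*}
The upper bound is attained by a state $\pi$ of some length $T$ with $\Sp^n_t\subset\Sp^n_\pi$ for all $n\ge T$.
\end{theo}

Taking $r=1$, and using $T_{\min}(l,t,1)>t$ from Theorem~\ref{theo:full} for bounded $l$, we obtain the following.

\begin{coro}
We have $T_{\min}(l,t,1)=\Theta(t\log l)$ for all $l$ and $t$.
Moreover, $T_{\min}(l,t,1)=(1+o(1))\,t\log l$ as $l\to\infty$, uniformly in $t$.
\end{coro}

\subsection{Lower Bound}
We use superpositions of well-separated Dicke states, as in permutation-invariant codes \cite{ouy14}.
Their symmetry makes the number of KL equations independent of the code length.

\begin{lem}\label{lem:lower}
If a state $\pi$ on $\HH_T$ of rank at most $r$ forces $t$ deletions, then $r\,2^T\binom{T+t}{t}\ge l^t$.
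\end{lem}
\begin{IEEEproof}
Let $N$ be large.
The \emph{type} of a word in $\Z_l^N$ is the vector of its letter counts.
Let $\ket{D_{\bm\nu}}$ be the normalized sum of all words of type $\bm\nu$, and let $\bm e_a$ be the $a$th unit vector.
Take the $l^2$ unit vectors
\begin{align*}
\ket a^{\otimes N}\quad(a\in\Z_l),\qquad
\tfrac1{\sqrt2}\big(\ket{D_{\bm\nu}}+\zeta\ket{D_{\bm\nu-\bm e_a+\bm e_{a'}}}\big)\quad(a<a',\ \zeta\in\{1,\sqrt{-1}\}).
\end{align*}
Here, $\bm\nu$ has positive entries and depends on $(a,a',\zeta)$.
Since $N$ is large, we can choose these types so that any two types occurring in different vectors differ by more than $2T$ in some entry.

The one-qudit marginal of the first vector is $\ket a\bra a$.
That of the second is a diagonal matrix plus a positive multiple of $\zeta\ket{a'}\bra a+\zeta^*\ket a\bra{a'}$.
Hence, the $l^2$ marginals are linearly independent.

Put $n:=tN$, and divide $[n]$ into $t$ consecutive blocks of length $N$.
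Let $\ket{\phi_j}$, $j\in[l^{2t}]$, be the $t$-fold tensor products of the above vectors.
Their marginals $\rho_j$ on the first qudits of the blocks are linearly independent.

Suppose that an element of $\Sp^n_T$ has a nonzero $(\bm x,\bm x')$ entry.
Then, $\bm x$ and $\bm x'$ have a common subsequence $\bm z$ of length $n-T$.
The first $p$ letters of either word consist of the first $\max\{p-T,0\}$ letters of $\bm z$ and at most $T$ other letters.
So the letter counts of $\bm x$ and $\bm x'$ differ by at most $T$ on each prefix, and by at most $2T$ on each block.
Therefore, $\bra{\phi_j}\E\ket{\phi_k}=0$ for $j\ne k$ and $\E\in\Sp^n_\pi$.
The same holds if $\E$ acts only on the first qudits of the blocks, because then the counts in a block change by at most one.

Next, consider the space $W$ of the vectors $(\bra{\phi_j}\E\ket{\phi_j})_j$ with $\E\in\Sp^n_\pi$.
By Lemma~\ref{lem:product}, it is spanned by the vectors given by $\E=\E_{P,P'}(\Gamma_{A,A'}(\ket\psi\bra{\psi'}))$, where $\ket\psi,\ket{\psi'}$ belong to a fixed basis of $\supp\pi$.
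Each $\ket{\phi_j}$ is invariant under permutations within a block.
Hence, $\I_{P,\bm y}^\dagger\ket{\phi_j}$ depends on $P$ only through the numbers of its elements in the $t$ blocks.
There are at most $r\,2^T\binom{T+t}{t}$ choices for $\ket\psi$, $A$, and these numbers.
The same count applies to $\ket{\psi'}$, $A'$, and $P'$.
Thus, $\dim W\le\big(r\,2^T\binom{T+t}{t}\big)^2$.

If the claimed inequality fails, then $\dim W<l^{2t}$.
The space $W$ is closed under complex conjugation, so a nonzero real vector $(\lambda_j)$ is orthogonal to it.
Since $\sum_j\lambda_j\rho_j\ne0$, some $\E_0\in\Sp^n_t$ acting on the first qudits of the blocks satisfies $\sum_j\lambda_j\bra{\phi_j}\E_0\ket{\phi_j}\ne0$.
Lemma~\ref{lem:radon} now applies for every large $N$, so $\pi$ does not force $t$ deletions.
\end{IEEEproof}

\subsection{Rigid Patterns}
A state of $T$ qudits has about $4^T$ contractions.
To meet Lemma~\ref{lem:lower}, we must prescribe $4^{(1-o(1))T}$ operators in their span.
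We first show that there are enough contractions that do not interfere with one another.

A \emph{$(b,L)$-pattern} is a pair $(A,A')$ of $L$-subsets of $[b]$.
We identify it with the pair $(\bm u,\bm u')$ of indicator words in $\{0,1\}^b$.
Let $\sigma$ be a permutation of $[L]$.
The $k$th \emph{main edge} joins the $k$th zero of $\bm u$ to the $k$th zero of $\bm u'$.
The $j$th \emph{side edge} joins the $j$th one of $\bm u$ to the $\sigma(j)$th one of $\bm u'$.
Two edges \emph{cross} if their ends appear in opposite orders in the two words.
The pattern is \emph{$\sigma$-rigid} if the main edges form the only set of $b-L$ pairwise noncrossing edges.

\begin{lem}\label{lem:rigid}
For every $\varepsilon\in(0,1)$, there are positive integers $b\ge1/\varepsilon$ and $L<b/2$ such that, for every permutation $\sigma$ of $[L]$, at least $4^{(1-\varepsilon)b}$ of the $(b,L)$-patterns are $\sigma$-rigid.
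\end{lem}
\begin{IEEEproof}
Let $g(j)$ and $g'(j)$ be the numbers of zeros before the ends of the $j$th side edge in $\bm u$ and $\bm u'$.
This edge crosses the $k$th main edge iff $\min\{g(j),g'(j)\}<k\le\max\{g(j),g'(j)\}$.
We first show that a pattern is $\sigma$-rigid if, for some $d\ge1$,
\begin{enumerate}
\item[(R1)] every substring of $\bm u$ with at least $d$ ones has more zeros than ones, and
\item[(R2)] every side edge crosses at least $d$ main edges.
\end{enumerate}
Take a nonempty set of side edges.
Split the indices of the main edges that they cross into maximal intervals.
Each chosen side edge belongs to one interval $\{k+1,\dots,k+p\}$, and $p\ge d$ by (R2).
The side edges of this interval satisfy $k\le g(j)\le k+p$.
So their ends in $\bm u$ lie in a substring with at most $p$ zeros, and by (R1) there are fewer than $p$ of them.
Thus, the chosen side edges are fewer than the main edges that they cross.
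A noncrossing set containing a side edge therefore has fewer than $b-L$ edges.

Next, we construct such patterns.
For positive integers $s$ and $h$, put
\begin{align*}
d:=2s(s+1)+1,\qquad L:=sh^2,\qquad b_0:=(2s+1)h^2,\qquad b:=b_0+h+2d^2sh.
\end{align*}
Start from words $\bm u,\bm u'$ of length $b_0$, each a concatenation of $h^2$ pieces with $s$ ones and $s+1$ zeros.
A substring with $e\ge d$ ones contains at least $e/s-2$ whole pieces, and hence at least $(s+1)(e/s-2)>e$ zeros.
So (R1) holds, and it continues to hold when zeros are inserted.

For $k\in[h]$, replace the two words by $0^k\bm u0^{h-k}$ and $\bm u'0^h$.
This adds $k$ to each $g(j)$.
A given side edge violates (R2) for at most $2d$ values of $k$.
Fix $k$ for which at most $2dL/h=2dsh$ side edges violate (R2).

For each of these side edges, perform the following step $d$ times.
If it crosses a main edge, duplicate the zeros at both ends of that main edge.
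Otherwise, insert a zero just before its end in the first word and a zero just after its end in the second word.
In both cases, the old main edges remain main edges, and one new main edge crosses the side edge.
Hence, (R2) holds at the end.
Finally, append zeros to both words up to length $b$.

The initial words are recovered by deleting $b-b_0$ letters from each final word.
Therefore, the number of $\sigma$-rigid patterns is at least
\begin{align*}
\binom{2s+1}{s}^{2h^2}b^{-2(b-b_0)}.
\end{align*}
As $h\to\infty$, the logarithm of this number divided by $b$ tends to $\frac{2}{2s+1}\log\binom{2s+1}{s}$.
This limit tends to $2$ as $s\to\infty$.
It suffices to take $s$ large and then $h$ large.
\end{IEEEproof}

\subsection{Prescribing Contractions}
Fix $\varepsilon$, take $b$ and $L$ from Lemma~\ref{lem:rigid}, and put $\kappa:=\lceil4^{(1-\varepsilon)b}\rceil$.
Assign distinct nonzero numbers $\theta_{A,A'}$ to the $(b,L)$-patterns.
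For $k\in[\kappa]$, define $\Lambda_k:\LL(\HH_b)\to\LL(\HH_L)$ by
\begin{align*}
\Lambda_k:=\sum_{(A,A')}\theta_{A,A'}^{\,k-1}\,\Gamma_{A,A'}.
\end{align*}
The following key lemma shows that the values of these maps can be prescribed arbitrarily, using an operator of small rank.

\begin{lem}\label{lem:block}
There is $l_0=l_0(\varepsilon)$ with the following property.
For $l\ge l_0$, there is a subspace $U\subset\HH_b$ with $\dim U\le l$ such that $\Delta\mapsto(\Lambda_k(\Delta))_{k\in[\kappa]}$ maps
\begin{align*}
\operatorname{span}\{\ket v\bra u\mid\ket v\in\HH_b,\ \ket u\in U\}
\end{align*}
onto $\LL(\HH_L)^\kappa$.
\end{lem}
\begin{IEEEproof}
Put $M:=b-L$ and $q:=b+L$.
The \emph{color} of a letter of $\Z_l$ is its residue modulo $q$.
Since $M>L$, all large $l$ satisfy $\lfloor l/q\rfloor^M\ge l^L$ and $l\ge(2q)^b$.
For each $\bm\chi\in\Z_q^M$, we can then fix an injection $z_{\bm\chi}$ from $\Z_l^L$ into the words of length $M$ with color sequence $\bm\chi$.
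Let $U$ be spanned by the vectors
\begin{align*}
\ket{u(A',\bm\chi,\bm\chi')}:=\sum_{\bm y''}\I_{A',\bm y''}\ket{z_{\bm\chi}(\bm y'')},
\end{align*}
where $A'$ is an $L$-subset of $[b]$, $\bm\chi\in\Z_q^M$, $\bm\chi'\in\Z_q^L$, and $\bm y''$ runs over the words with color sequence $\bm\chi'$.
Then, $\dim U\le2^bq^b\le l$.

Suppose that the map is not onto.
Then, there are numbers $c_k(\bm y,\bm y')$, not all zero, such that
\begin{align*}
\Phi(\Delta):=\sum_{k,\bm y,\bm y'}c_k(\bm y,\bm y')\,\bra{\bm y}\Lambda_k(\Delta)\ket{\bm y'}
\end{align*}
vanishes on the span in the statement.
Define polynomials $f_{\bm y,\bm y'}(\theta):=\sum_kc_k(\bm y,\bm y')\theta^{k-1}$.
For words $\bm x,\bm x''\in\Z_l^b$,
\begin{align}
\Phi(\ket{\bm x}\bra{\bm x''})
=\sum_{(C,C'):\ \bm x_{\neg C}=\bm x''_{\neg C'}}f_{\bm x_C,\,\bm x''_{C'}}(\theta_{C,C'}),
\label{eq:Phi}
\end{align}
where $(C,C')$ runs over $(b,L)$-patterns.

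Among the pairs with $f_{\bm y,\bm y'}\ne0$, choose $(\bm y,\bm y')$ in which the largest number of distinct colors occurs.
Call a color \emph{simple} if it occurs exactly once in $\bm y$ and exactly once in $\bm y'$.
Let $\sigma$ be a permutation of $[L]$ that maps the position of each simple color in $\bm y$ to its position in $\bm y'$.
The polynomial $f_{\bm y,\bm y'}$ has fewer than $\kappa$ roots.
By Lemma~\ref{lem:rigid}, some $\sigma$-rigid pattern $(A,A')$ satisfies $f_{\bm y,\bm y'}(\theta_{A,A'})\ne0$.

Since $q-2L=M$, there is a sequence $\bm\chi$ of $M$ distinct colors that occur in neither $\bm y$ nor $\bm y'$.
Let $\bm\chi'$ be the color sequence of $\bm y'$, and put
\begin{align*}
\ket{\bm x}:=\I_{A,\bm y}\ket{z_{\bm\chi}(\bm y')},\qquad
\ket u:=\ket{u(A',\bm\chi,\bm\chi')}.
\end{align*}
We evaluate $\Phi(\ket{\bm x}\bra u)$ by Eq.~\eqref{eq:Phi}.
Consider a nonzero term, given by a summand $\ket{\bm x''}=\I_{A',\bm y''}\ket{z_{\bm\chi}(\bm y'')}$ of $\ket u$ and a pattern $(C,C')$.
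The equality $\bm x_{\neg C}=\bm x''_{\neg C'}$ defines $M$ noncrossing pairs of positions with equal colors.
A pair whose color is in $\bm\chi$ is a main edge of $(A,A')$.
Let $e$ be the number of the other pairs; they join $A$ to $A'$.

Now compare the colors of $(\bm x_C,\bm x''_{C'})$ with those of $(\bm y,\bm y')$.
Exactly $e$ colors of $\bm\chi$ are unpaired, so $e$ colors are gained.
A color is lost only if all its occurrences lie in the $e$ other pairs, so at most $e$ colors are lost.
By the maximality of $(\bm y,\bm y')$, exactly $e$ are lost.
Hence, these $e$ pairs have distinct colors, and each of these colors occurs nowhere else.
The colors are therefore simple, and the pairs are side edges.

Rigidity now gives $e=0$ and $(C,C')=(A,A')$.
It follows that $z_{\bm\chi}(\bm y'')=z_{\bm\chi}(\bm y')$, and so $\bm y''=\bm y'$.
Thus, $\Phi(\ket{\bm x}\bra u)=f_{\bm y,\bm y'}(\theta_{A,A'})\ne0$, which is a contradiction.
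\end{IEEEproof}

\subsection{Construction of the Inserted State}
We now combine $B$ copies of Lemma~\ref{lem:block} and turn the resulting operators into a state.

\begin{lem}\label{lem:upper}
Let $l\ge l_0$, $1\le r\le l^t$, and $B\ge1$.
Put $a:=LB+1+t$ and $T:=(b+1)B+3t+5$.
If
\begin{align}
r^2\kappa^B\ge l^{2t}\binom at^2,
\label{eq:count}
\end{align}
then some state $\pi$ on $\HH_T$ of rank at most $r$ satisfies $\Sp^n_t\subset\Sp^n_\pi$ for all $n\ge a$.
\end{lem}
\begin{IEEEproof}
Consider the operators $\E_{V,V'}(\ket{\bm y}\bra{\bm y'})\in\LL(\HH_a)$, where $V,V'$ are $t$-subsets of $[a]$ and $\bm y,\bm y'\in\Z_l^t$.
By Eq.~\eqref{eq:count}, we can list all of them, with repetitions, as $\F_{i,j,\bm k}$ with $i,j\in[r]$ and $\bm k\in[\kappa]^B$.
Put $c:=LB+1$.
By Lemma~\ref{lem:enlarge}, it suffices to find $\pi$ such that
\begin{align}
\E_{P,P'}(\F_{i,j,\bm k})\in\Sp^n_\pi
\quad\text{for all }i,j,\bm k\text{ and all }a\text{-sets }P,P'\text{ containing }[c].
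\label{eq:goal}
\end{align}

Let $\{\ket{u_h}\}_h$ be a basis of $U^{\otimes B}\otimes\HH_{t+1}$; it has at most $l^{B+t+1}$ elements.
A tensor product of surjective linear maps is surjective.
Hence, Lemma~\ref{lem:block} gives operators $\Delta_{i,j}=\sum_h\ket{v_{i,j,h}}\bra{u_h}$ on $\HH_{bB+t+1}$ such that, for all $\bm k$,
\begin{align*}
(\Lambda_{k_1}\otimes\dots\otimes\Lambda_{k_B}\otimes\mathrm{id}_{t+1})(\Delta_{i,j})=\F_{i,j,\bm k}.
\end{align*}
Here, $\mathrm{id}_m$ is the identity map on $\LL(\HH_m)$.

Let $\mathbf J_1$ insert $\ket{001}$ just after qudit $bB+1$, and let $\mathbf J_2$ insert it just before that qudit.
Since $r\le l^t$, there are orthonormal vectors $\ket{j,h}$ in $\HH_{B+2t+1}$.
For $i\in[r]$, define
\begin{align*}
\ket{\psi_i}:=\sum_{j,h}\mathbf J_1\ket{v_{i,j,h}}\otimes\ket{j,h}
+\sum_h\mathbf J_2\ket{u_h}\otimes\ket{i,h}\in\HH_T.
\end{align*}
The qudits $bB+1,\dots,bB+4$ carry words $y001$ in the first sum and $001y$ in the second.
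So the two sums are orthogonal, and $\ket{\psi_i}\ne0$.
Let $\pi$ be the normalization of $\sum_i\ket{\psi_i}\bra{\psi_i}$.

On these four qudits, $\Gamma_{\{1\},\{4\}}$ compares the last three letters of the ket with the first three letters of the bra.
It maps $\ket{y001}\bra{001y'}$ to $\ket y\bra{y'}$.
It annihilates $\ket{y001}\bra{y'001}$, $\ket{001y}\bra{001y'}$, and $\ket{001y}\bra{y'001}$.
Define
\begin{align*}
\widehat\Lambda_{\bm k}:=\Lambda_{k_1}\otimes\dots\otimes\Lambda_{k_B}\otimes\Gamma_{\{1\},\{4\}}\otimes\mathrm{id}_t\otimes\tr,
\end{align*}
where the trace acts on the last $B+2t+1$ qudits.
In $\widehat\Lambda_{\bm k}(\ket{\psi_i}\bra{\psi_j})$, only the first sum of the ket and the second sum of the bra contribute.
The trace then selects $\Delta_{i,j}$.
Therefore,
\begin{align}
\widehat\Lambda_{\bm k}(\ket{\psi_i}\bra{\psi_j})=\F_{i,j,\bm k}.
\label{eq:select}
\end{align}

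A tensor product of contractions is a contraction.
Thus, $\widehat\Lambda_{\bm k}$ is a linear combination of maps $\Gamma_{A,A'}$ in which each of $A,A'$ consists of $c$ elements of $[bB+4]$ and the next $t$ positions.
Any such $(A,A')$ and any $(P,P')$ in Eq.~\eqref{eq:goal} come from a common alignment, which is the concatenation of three words:
\begin{enumerate}
\item a word over $\{\lm,\li,\ld\}$ that determines $A\cap[bB+4]$ and $A'\cap[bB+4]$;
\item a word over $\{\lk,\li,\ld\}$ that determines $P\setminus[c]$ and $P'\setminus[c]$ within the last $n-c$ positions;
\item $B+2t+1$ letters $\lm$.
\end{enumerate}
Indeed, the first word places $[c]$ in $P$ and $P'$, and the second places the next $t$ positions in $A$ and $A'$.
By Lemma~\ref{lem:product}, $\E_{P,P'}(\Gamma_{A,A'}(\ket{\psi_i}\bra{\psi_j}))\in\Sp^n_\pi$.
Taking the linear combination and using Eq.~\eqref{eq:select}, we get Eq.~\eqref{eq:goal}.
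\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{theo:main}]
Let $0<\varepsilon<1/4$, $\eta:=\log(l^t/r)$, and $K:=\log\frac{2}{2^\varepsilon-1}$.
Substituting $x=2^\varepsilon-1$ into $\binom{N+t}{t}x^t\le(1+x)^{N+t}$ gives
\begin{align}
\log\binom{N+t}{t}\le\varepsilon N+Kt\qquad(N\ge0).
\label{eq:binom}
\end{align}
Hence, Lemma~\ref{lem:lower} yields $(1+\varepsilon)T_{\min}(l,t,r)\ge\eta-Kt$.
This gives the lower bound.

For $l<l_0(\varepsilon)$, Theorem~\ref{theo:product} gives a suitable state of length at most $2l_0t$.
For $l\ge l_0(\varepsilon)$, put
\begin{align*}
B:=\left\lceil\frac{\eta+Kt}{(1-2\varepsilon)b}\right\rceil.
\end{align*}
Since $a\le bB+t$, Eq.~\eqref{eq:binom} gives
\begin{align*}
\eta+\log\binom at\le\eta+Kt+\varepsilon bB\le(1-\varepsilon)bB\le\tfrac12\log\kappa^B.
\end{align*}
This is Eq.~\eqref{eq:count}.
Using $b\ge1/\varepsilon$, Lemma~\ref{lem:upper} gives a state of length
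\begin{align*}
T\le\frac{1+\varepsilon}{1-2\varepsilon}(\eta+Kt)+b+3t+6,
\end{align*}
and $T\ge a$.
The numbers $K$, $b$, and $l_0$ depend only on $\varepsilon$.
Rescaling $\varepsilon$ completes the proof.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}
We studied when the correction of one known inserted state implies the correction of $t$ deletion errors.
With $t$ inserted qudits, the state must have full rank.
Longer pure states suffice, although classical words never do.
The minimum length is exactly $(2l-1)t$ for pure product states, and it is $(1+o(1))\,t\log l$ for general pure states as $l\to\infty$.
To leading order, one additional inserted qudit replaces a factor of two in the rank.

The constants in Theorem~\ref{theo:main} are large, and the theorem shows an advantage of entanglement only for large $l$.
For qubits, our results give $t<T_{\min}(2,t,1)\le3t$.
Determining the growth rate in $t$ for a fixed small alphabet is left for future work.

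\begin{thebibliography}{10}
\bibitem{lev66}
V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, pp.~707--710, 1966.
\bibitem{lev65}
V.~I. Levenshtein, ``Binary codes capable of correcting spurious insertions and deletions of ones,'' \emph{Problems of Information Transmission}, vol.~1, pp.~8--17, 1965.
\bibitem{so21}
T.~Shibayama and Y.~Ouyang, ``The equivalence between correctability of deletions and insertions of separable states in quantum codes,'' arXiv:2105.07214, 2021.
\bibitem{shi25}
T.~Shibayama, ``Necessary and sufficient condition for constructing a single qudit insertion/deletion code and its decoding algorithm,'' arXiv:2501.07027, 2025.
\bibitem{bo26}
L.~Bulled and Y.~Ouyang, ``The equivalence of quantum deletion and insertion errors on permutation-invariant codes,'' arXiv:2602.08780, 2026.
\bibitem{nsn26}
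K.~Nakamura, K.~Sato, and T.~Nozaki, ``Insertion correcting capability for quantum deletion-correcting codes,'' arXiv:2602.20635, 2026.
\bibitem{kl97}
E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting codes,'' \emph{Physical Review A}, vol.~55, pp.~900--911, 1997.
\bibitem{klv00}
E.~Knill, R.~Laflamme, and L.~Viola, ``Theory of quantum error correction for general noise,'' \emph{Physical Review Letters}, vol.~84, pp.~2525--2528, 2000; arXiv:quant-ph/9908066.
\bibitem{sel62}
F.~F. Sellers, Jr., ``Bit loss and gain correction code,'' \emph{IRE Transactions on Information Theory}, vol.~8, pp.~35--38, 1962.
\bibitem{ouy14}
Y.~Ouyang, ``Permutation-invariant quantum codes,'' \emph{Physical Review A}, vol.~90, 062317, 2014.
\end{thebibliography}

\end{document}
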